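\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage[colorlinks, citecolor=blue, linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}

\title{Lower bounds and uniform error analysis for randomized unbiased estimation: the mean parameter of the single term estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal distribution of the single term estimator depends on the second moments $\beta_n$ of the increments and on the mean $\alpha$ of the target. He and Zheng showed, in a truncated normal model, that estimating them from $N$ samples adds $O(N^{-1})$ to the work-variance product, with a constant that depends on the problem. We ask whether the relative loss can be bounded uniformly. Let level $n$ cost $2^n$, let $4^{pn}\beta_n$ have a positive limit, and let the increments be Gaussian. Consider all rules that know every $\beta_n$ and observe squared increments together with $N$ separate samples of the target. Their best worst-case ratio to the optimal work-variance product is infinite for $1/2<p<1$. For $p=1$, the order of the Milstein scheme, it is at least $2$ for every $N$ and tends to $2$. For $p>1$ it exceeds one by the exact order $N^{-\min(p-1,1)}$, with an extra logarithm at $p=2$. If $\alpha$ is instead computed from the increment samples, the expected relative loss is at most $C/N$ with an absolute constant, for Gaussian increments, $N\ge42$ and a sufficiently high truncation level. We extend this bound to non-uniform sample sizes, to arbitrary dependence between levels and, for the loss capped at one, to increments of bounded kurtosis. The gap between the two ways of estimating $\alpha$ is already unbounded in the Black--Scholes model with a linear payoff, as the volatility tends to zero.
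\end{abstract}

\textbf{Keywords:} the single term estimator, randomized unbiased estimators, stochastic differential equations, minimax lower bounds, sample reuse

\textbf{AMS subject classifications:} 65C05, 65C30, 62C20, 60H35

\section{Introduction}

Expectations of functionals of stochastic differential equations (SDEs) are commonly computed by Monte Carlo sampling from a time-discrete scheme, which introduces a bias. The multilevel method of \citet{giles} reduces the cost of controlling this bias. \citet{mcleish} and \citet{rhee} remove the bias altogether by randomizing the discretization level. The simplest such construction is the single term estimator. It draws one level $n$ with probability $q_n$ and returns $\Delta_n/q_n$, where $\Delta_n$ is the difference of two consecutive approximations. Its efficiency is measured by the work-variance product $g(q)$, whose minimizer $q^*$ depends on the moments $\beta_n=E(\Delta_n^2)$ and on the unknown expectation $\alpha$ itself.

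The choice of the level distribution has mostly been studied with known parameters. Besides \citet{rhee}, see \citet{kahale}, \citet{cui} and \citet{zpw} for sum estimators, and \citet{vihola} for stratified versions. The effect of pilot errors has been studied in related allocation problems. \citet{cai} describe the role of kurtosis in Neyman allocation, \citet{yamin} gives minimax regret bounds for two-wave experiments, and \citet{stanley} treat multifidelity Monte Carlo. The single term estimator has an additional difficulty, because its variance is the difference between a sum of second moments and $\alpha^2$.

The closest work is that of \citet{he}. They assume that level $n$ costs $2^n$, that $\beta_n=C_\beta4^{-pn}(1+O(2^{-\rho n}))$ with $p>1/2$ and $\rho>0$, and that $\Var(\Delta_n^2)/\beta_n^2$ is bounded. They model the estimates of $\beta_0,\dots,\beta_m,\alpha$ from $N$ samples by unbiased truncated normal variables. For the resulting distribution $\hat q$, their Theorem 4.1 states that
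\begin{equation}\label{eq:HZ}
E\bigl(g(\hat q)-g(q^*)\bigr)\le C_1N^{-1}+C_22^{-m(p-1/2+2\min\{\rho,1\})},
\end{equation}
where $C_1,C_2$ depend on the problem but not on $m$ or $N$. They also optimize the sample sizes for independent estimates. In their experiments this allocation loses to methods that compute $\alpha$ from the increment samples, and they suggest the saving of samples as the reason. They leave open the error analysis for dependent estimates with non-uniform sample sizes.

This leads to two questions. Can $C_1$ be replaced by a fixed multiple of $g(q^*)$, perhaps after a better use of the same estimates? And is the advantage of reusing samples limited to a constant factor? Both answers depend on the \emph{margin}
\[
D=\sum_{n=0}^\infty\sqrt{\beta_n}-\alpha .
\]
The margin is small when the increments are nearly deterministic and positive. This can occur for SDEs with small noise, a regime studied for multilevel methods by \citet{anderson}.

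We first treat \emph{separate} rules, which see the increments only through their squares and receive $N$ independent samples of the target. We also give them every $\beta_n$ exactly. For each sequence $\beta$ such that $4^{pn}\beta_n$ has a positive limit, Theorem \ref{thm:main} determines their minimax performance over Gaussian problems with these second moments:
\[
\inf_{\hat q}\ \sup\ \frac{E\,g(\hat q)}{g(q^*)}\quad
\begin{cases}
=\infty\ \text{ for every }N, & 1/2<p<1,\\
\ge2\ \text{ for every $N$, with limit }2, & p=1,\\
=1+\Theta(N^{1-p}), & 1<p<2,\\
=1+\Theta(N^{-1}\log N), & p=2,\\
=1+\Theta(N^{-1}), & p>2.
\end{cases}
\]
We then show that reusing the increment samples gives the ratio $1+O(N^{-1})$ on the same class, with an absolute constant and without knowledge of $\beta$, once the truncation level is high enough (Corollary \ref{cor:uniform}).

We point out three aspects of these results. First, the lower bounds apply to every separate rule, and the hard problems are Euler approximations of scalar SDEs with additive noise. Second, the upper bound for reuse comes from a deterministic stability inequality. It therefore allows any sample sizes and any dependence between levels, subject to the moment conditions of Theorem \ref{thm:reuse}. This supplies the analysis left open by \citet{he}, for a rule that extrapolates the moments rather than the probabilities. Third, two modelling assumptions behind \eqref{eq:HZ} cannot be dropped. With actual independent sample means and a payoff that is unbounded above, the expected loss grows at least like $2^m$. With reuse, the loss has a floor of the order of the squared weak error at level $m$. The testing argument in our lower bounds is Le Cam's two-point method; see \citet[Chapter 2]{tsybakov}.

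Section 2 sets up the problem. Section 3 treats separate rules and Section 4 treats sample reuse. Section 5 contains the Black--Scholes example and the two limitations of \eqref{eq:HZ}, and Section 6 concludes.

\section{Problem Formulation}

Let $Y_n\to Y$ in $L^2$, and let $\Delta_n=Y_n-Y_{n-1}$, with $Y_{-1}=0$. One sample of $\Delta_n$ costs $t_n$. We write
\[
\alpha=E(Y),\quad \mu_n=E(\Delta_n),\quad s_n^2=\Var(\Delta_n),\quad \beta_n=E(\Delta_n^2),\quad b_n=\sqrt{\beta_n}.
\]
For a positive probability mass function $q$, the work-variance product is
\[
g(q)=V(q)T(q),\qquad V(q)=\sum_{n=0}^\infty\frac{\beta_n}{q_n}-\alpha^2,\qquad T(q)=\sum_{n=0}^\infty t_nq_n .
\]
If a rule fails to return such a $q$, we set $g=\infty$. The following assumption is in force throughout.

\begin{assumption}\label{as:basic}
We have $t_n\ge1$ and $b_n>0$ for all $n$, $\sum_nb_n\sqrt{t_n}<\infty$, $\alpha\ge0$ and $\Var(Y)>0$.
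\end{assumption}

Let $B=\sum_nb_n$, $D=B-\alpha$ and $\omega=B^2-\alpha^2$. The Minkowski and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:omega}
0<\Var(Y)\le\omega\le V(q),\qquad BD\le\omega\le2BD .
\end{equation}
Since $0\le\alpha<B$, there is a unique $a\ge0$ with $\sum_nb_na/\sqrt{a^2+t_n}=\alpha$. Define
\[
k_n=\sqrt{a^2+t_n},\qquad h_n=k_n-a,\qquad H=\sum_nb_nh_n,\qquad q_n^*\propto b_n/k_n .
\]
The optimality of $q^*$ is due to \citet{rhee}. We need it in the following quantitative form.

\begin{lemma}\label{lem:opt}
There is $c^*>0$ such that $q_n^*=b_n/\sqrt{\alpha^2+c^*t_n}$, and every $q$ satisfies
\begin{equation}\label{eq:growth}
g(q)\ge g(q^*)+\alpha^2\sum_n(q_n-q_n^*)^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:G}
G:=\sqrt{g(q^*)}=\sum_n\frac{b_nt_n}{k_n}=aD+H,\qquad D=\sum_n\frac{b_nh_n}{k_n}.
\end{equation}
\end{lemma}
\begin{proof}
Let $x_n=b_n/k_n$ and $X=\sum_nx_n$. Then $\alpha=aX$, which gives the formula for $q^*$ with $c^*=X^2$. Since $\beta_n=(a^2+t_n)x_n^2$,
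\[
V(q)=\alpha^2\sum_n\frac{(q_n-q_n^*)^2}{q_n}+\sum_n\frac{t_nx_n^2}{q_n}.
\]
We have $T(q)\sum_nt_nx_n^2/q_n\ge(\sum_nt_nx_n)^2$, with equality at $q^*$. As $T(q)\ge1\ge q_n$, this proves \eqref{eq:growth} and the first formula for $G$. The other identities follow from $t_n=k_n^2-a^2$ and the equation defining $a$.
\end{proof}

We measure performance by the relative efficiency loss
\[
\cR(q)=\frac{g(q)}{g(q^*)}-1 .
\]
For the lower bounds we use a tail assumption that is weaker than the one in \eqref{eq:HZ}.

\begin{assumption}\label{as:tail}
We have $t_n=2^n$ and $4^{pn}\beta_n\to C_\beta\in(0,\infty)$ for some $p>1/2$.
\end{assumption}

The rule analysed by \citet{he} is
\begin{equation}\label{eq:HZrule}
\hat q_n=\sqrt{\frac{\hat\beta_n}{\hat\alpha^2+\hat ct_n}}\quad(n\le m),\qquad \hat q_{n+1}=2^{-(p+1/2)}\hat q_n\quad(n\ge m),
\end{equation}
where $\hat c>-\hat\alpha^2/t_m$ makes the total mass one.

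We write $\|\cdot\|_r$ for the $L^r$ norm, and $u\asymp v$ if $u/v$ lies between two positive constants. The constants $c,C$ may change between occurrences. They may depend on $\beta$ and $p$ in Section 3, and they are absolute in Section 4 unless stated otherwise.

\section{Lower Bounds for Separate Estimation}

Fix a sequence $\beta$. Let $\cG(\beta)$ be the class of jointly Gaussian, possibly degenerate, sequences $(\Delta_n)$ that have second moments $\beta$ and satisfy Assumption \ref{as:basic}. On this class $\Var(\Delta_n^2)\le2\beta_n^2$, so the moment condition in \eqref{eq:HZ} holds uniformly.

A \emph{separate rule} with sample size $N$ is a measurable, possibly randomized, map that computes $\hat q$ from
\begin{enumerate}
\item the exact sequence $\beta$;
\item $N$ independent copies of $Y$;
\item countably many independent copies of $(\Delta_n^2)_{n\ge0}$, independent of the copies of $Y$.
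\end{enumerate}
This includes \eqref{eq:HZrule} with independent sample means, for any fixed $m$ and any fixed allocation, as in the methods $A_1$ and $A_2$ of \citet{he}. We study
\[
\cR_N(\beta)=\inf_{\hat q\ \mathrm{separate}}\ \sup_{\cG(\beta)}E\,\cR(\hat q).
\]

With $\beta$ fixed, the objective depends on the problem only through $\omega\in(0,B^2]$, and this dependence is affine:
\[
g_\omega(q)=(\omega+U(q))T(q),\qquad U(q)=\sum_n\frac{\beta_n}{q_n}-B^2\ge0 .
\]
Let $q^\omega$ be its minimizer, and put $\Gamma(\omega)=g_\omega(q^\omega)$ and $\tau(\omega)=T(q^\omega)$. Then
\begin{equation}\label{eq:tangent}
g_\omega(q^{\omega'})=\Gamma(\omega')+(\omega-\omega')\tau(\omega').
\end{equation}
Thus $\Gamma$ is concave and increasing, with nonincreasing supergradient $\tau$. Using also $\Gamma(\omega')\le g_{\omega'}(q^\omega)$, we get
\begin{equation}\label{eq:bregman}
g_\omega(q^{\omega'})-\Gamma(\omega)\le(\omega-\omega')\bigl(\tau(\omega')-\tau(\omega)\bigr).
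\end{equation}
For $p>1$, let
\[
f_p(\omega)=\begin{cases}\omega^{p-2},&1<p<2,\\ \log(e+1/\omega),&p=2,\\ 1,&p>2.\end{cases}
\]

\begin{lemma}\label{lem:asym}
Let $t_n=2^n$, $p>1/2$ and $0<c_1\le2^{pn}b_n\le c_2$ for all $n$. Then $\tau$ is continuous on $(0,B^2]$ and continuously differentiable on $(0,B^2)$, and $\Gamma(\omega)=\int_0^\omega\tau$. The order relations below hold with constants depending only on $p,c_1,c_2$.
\begin{enumerate}
\item[(i)] If $p<1$, then $\Gamma(\omega)\asymp\omega^{2-1/p}$ for small $\omega$.
\item[(ii)] If $p=1$, then $\Gamma(\omega)\asymp\omega\log(1/\omega)$ and $-\tau'(\omega)\asymp1/\omega$ for small $\omega$. Under Assumption \ref{as:tail}, there is $c_\beta>0$ such that $\tau(\omega)\sim\Gamma(\omega)/\omega\sim c_\beta\log(1/\omega)$ as $\omega\downarrow0$.
\item[(iii)] If $p>1$, then $\tau(0):=\tau(0+)=\sum_nb_nt_n/B$, and $-\tau'\asymp f_p$ on $(0,B^2)$.
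\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

Next we construct two problems that a separate rule can hardly distinguish.

\begin{lemma}\label{lem:pair}
Let $N,j\ge1$, $\varepsilon\in(0,1)$ and $s=\sqrt N\,b_j/\varepsilon$. If $s$ is below a constant depending only on $\beta$, then there are problems $P_0,P_1\in\cG(\beta)$ whose parameters satisfy
\[
\omega_0\asymp s^2,\qquad \omega_1-\omega_0\asymp b_j,
\]
and under which the laws of the input of a separate rule have total variation distance at most $\varepsilon$.
\end{lemma}
\begin{proof}
For signs $\epsilon_n$ and a Brownian motion $W$, consider
\[
dX(t)=\sum_{n=1}^\infty2\epsilon_nb_n\sin^2(2^{n-1}\pi t)\,dt+s\,dW(t),\qquad X(0)=\sqrt{\beta_0-s^2}.
\]
Let $Y=X(1)$, and let $Y_l$ be its Euler approximation with step $2^{-l}$. The average of $2\sin^2(2^{n-1}\pi t)$ over $t=i2^{-l}$, $0\le i<2^l$, is one for $n\le l$ and zero for $n>l$. Hence
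\[
\Delta_0=\sqrt{\beta_0-s^2}+sW(1),\qquad \Delta_n=\epsilon_nb_n\quad(n\ge1).
\]
In $P_0$ all signs are positive, and in $P_1$ only $\epsilon_j$ is negative. The margins are $b_0-\sqrt{\beta_0-s^2}\asymp s^2$ and the same number plus $2b_j$. As $b_j\le s$, both means exceed $B/2$ when $s$ is small. This gives the stated orders.

The squared increments have the same joint law in both problems. The samples of $Y$ are normal with variance $s^2$, and their means differ by $2b_j$. The total variation distance is therefore at most $2b_j\sqrt N/(s\sqrt{2\pi})\le\varepsilon$.
\end{proof}

\begin{remark}\label{rem:smooth}
The noise is additive, so the Euler and Milstein schemes coincide. For $\beta_n=4^{-n}$, the same increments arise from the smooth drifts $2t$ and $2t-2^{2-j}\sin^2(2^{j-1}\pi t)$, whose Lipschitz constants are at most $2+2\pi$.
\end{remark}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:tail} holds.
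\begin{enumerate}
\item[(i)] If $1/2<p<1$, then $\cR_N(\beta)=\infty$ for every $N$.
\item[(ii)] If $p=1$, then $\cR_N(\beta)\ge1$ for every $N$, and $\cR_N(\beta)\to1$ as $N\to\infty$.
\item[(iii)] If $p>1$, then $\cR_N(\beta)\asymp N^{-1}f_p(1/N)$ for large $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Lower bounds for $p\le1$.} Fix $N$, and suppose that a separate rule satisfies $Eg(\hat q)\le R\,g(q^*)$ on $\cG(\beta)$ with $R<\infty$. Fix $\varepsilon\in(0,1/2)$ and $M>1$, and apply Lemma \ref{lem:pair} with $j\to\infty$. Then $\omega_0\asymp b_j^2$ and $\omega_1\asymp b_j$, with constants independent of $j$.

By Markov's inequality, the event $\{g_{\omega_0}(\hat q)\le R\Gamma(\omega_0)/\varepsilon\}$ has probability at least $1-\varepsilon$ under $P_0$, and so at least $1-2\varepsilon$ under $P_1$. On this event,
\[
\Gamma(M\omega_0)\le g_{M\omega_0}(\hat q)\le M\omega_0T(\hat q)+R\Gamma(\omega_0)/\varepsilon .
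\]
Since $g_{\omega_1}(\hat q)\ge\omega_1T(\hat q)$, taking expectations under $P_1$ gives
\begin{equation}\label{eq:key}
R\ge(1-2\varepsilon)\,\frac{\omega_1}{\Gamma(\omega_1)}\cdot\frac{\Gamma(M\omega_0)-R\Gamma(\omega_0)/\varepsilon}{M\omega_0}.
\end{equation}
If $p<1$, Lemma \ref{lem:asym} lets us choose $M$ so that $\Gamma(M\omega)\ge2R\Gamma(\omega)/\varepsilon$ for all small $\omega$. The right side of \eqref{eq:key} is then at least a constant times $(\omega_1/\omega_0)^{1/p-1}$, which tends to infinity. This contradiction proves (i).

If $p=1$, then $\log(1/\omega_0)/\log(1/\omega_1)\to2$, and the right side of \eqref{eq:key} tends to $2(1-2\varepsilon)(1-R/(\varepsilon M))$. Letting $M\to\infty$ and then $\varepsilon\to0$ gives $R\ge2$.

\emph{Lower bound for $p>1$.} The function $\Phi(\omega)=\tau(0)\omega-\Gamma(\omega)$ is nonnegative and increasing. Integrating $-\tau'$ twice gives $\Phi(\omega)\asymp\omega^2f_p(\omega)$. Hence we can fix $\lambda\in(0,1/2)$ such that $\Phi(2\lambda\omega)\le\lambda\Phi(\omega)/2$ for all $\omega$.

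Apply Lemma \ref{lem:pair} with $\varepsilon=1/2$ and the smallest $j\ge1$ such that $b_j\le c_0/N$. Then $s^2\le4c_0b_j$. For a sufficiently small constant $c_0$ and all large $N$, we obtain $\omega_0\le\lambda\omega_1$ and $\omega_1\asymp1/N$. Let $\omega_*=(1-\lambda)\omega_0+\lambda\omega_1\le2\lambda\omega_1$. Because $g_\omega(q)$ is affine in $\omega$, every $q$ satisfies
\begin{align*}
&(1-\lambda)\bigl(g_{\omega_0}(q)-\Gamma(\omega_0)\bigr)+\lambda\bigl(g_{\omega_1}(q)-\Gamma(\omega_1)\bigr)\\
&\qquad\ge\Gamma(\omega_*)-(1-\lambda)\Gamma(\omega_0)-\lambda\Gamma(\omega_1)
\ge\lambda\Phi(\omega_1)-\Phi(\omega_*)\ge\frac\lambda2\Phi(\omega_1).
\end{align*}
Both optimal values are at most $\tau(0)\omega_1$. Thus the two relative losses of any $q$ sum to at least $c\,\omega_1f_p(\omega_1)$. The minimum of the two input laws has mass at least $1/2$, and integrating against it proves the lower bound in (iii).

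\emph{An estimate of $\omega$.} For the upper bounds, let $\bar Y$ be the mean of the $N$ copies of $Y$, and put
\[
\bar\omega=B^2-\bigl((B-|B-\bar Y|)^+\bigr)^2 .
\]
Almost surely $\bar\omega\in(0,B^2]$. The map $x\mapsto(B-|B-x|)^+$ is $1$-Lipschitz and fixes $\alpha$, so \eqref{eq:omega} gives
\begin{equation}\label{eq:mse}
E(\bar\omega-\omega)^2\le4B^2\omega/N .
\end{equation}
Also $\omega/\bar\omega\le2\max\{1,D/|B-\bar Y|\}$. The variable $B-\bar Y$ is normal with mean $D$, and its density on $[-D/2,D/2]$ is at most $1/D$ whatever its variance. Therefore
\begin{equation}\label{eq:logmom}
E\bigl[(\log^+(\omega/\bar\omega))^2\bigr]\le C .
\end{equation}

\emph{Upper bound for $p>1$.} Let $\hat\omega=\bar\omega\,\mathbf 1\{\bar\omega\ge1/N\}$ and return $q^{\hat\omega}$, where $q^0_n=b_n/B$. Formulas \eqref{eq:tangent} and \eqref{eq:bregman} remain valid at $\omega'=0$, with $\Gamma(0)=0$. Put $v=\max\{\omega,\hat\omega\}$. Since $f_p$ is nonincreasing, its average between $\omega$ and $\hat\omega$ is at most its average over $(0,v)$, which is at most $Cf_p(v)$. By \eqref{eq:bregman} and $\Gamma(\omega)\ge\omega$,
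\[
\cR(q^{\hat\omega})\le C(\hat\omega-\omega)^2f_p(v)/\omega .
\]
If $v<1/N$, then $\hat\omega=0$, and the right side is $C\omega f_p(\omega)\le CN^{-1}f_p(1/N)$. If $v\ge1/N$, then $f_p(v)\le f_p(1/N)$ and
\[
(\hat\omega-\omega)^2\le2(\bar\omega-\omega)^2+2\omega/N,
\]
because $\hat\omega\ne\bar\omega$ then forces $\bar\omega<1/N\le\omega$. Now \eqref{eq:mse} completes the proof of (iii).

\emph{Upper bound for $p=1$.} Fix $0<\eta<\min\{1,B^2\}$, let $\phi(x)=x\min\{1,x/\eta\}$, and return $q^{\hat\omega}$ with $\hat\omega=\phi(\bar\omega)$. As $\hat\omega\ge\min\{\bar\omega,\bar\omega^2\}$, Lemma \ref{lem:asym} gives, for every $\varepsilon>0$,
\begin{equation}\label{eq:taubound}
\tau(\hat\omega)\le2(1+\varepsilon)c_\beta\bigl(\log^+(1/\omega)+\log^+(\omega/\bar\omega)\bigr)+C_\varepsilon .
\end{equation}
Take any sequence of problems in $\cG(\beta)$ with $N\to\infty$. After passing to a subsequence, their parameters $\omega$ converge to some $\omega_\infty\in[0,B^2]$.

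Suppose that $\omega_\infty=0$. By \eqref{eq:mse}, $E\hat\omega\le E\bar\omega^2/\eta=o(\omega)$. Concavity and Lemma \ref{lem:asym} give $E\Gamma(\hat\omega)\le\Gamma(E\hat\omega)=o(\Gamma(\omega))$. By \eqref{eq:tangent}, \eqref{eq:logmom} and \eqref{eq:taubound},
\[
Eg_\omega(q^{\hat\omega})\le E\Gamma(\hat\omega)+\omega E\tau(\hat\omega)\le(2+o(1))\Gamma(\omega).
\]

Suppose that $\omega_\infty>0$. Then $\hat\omega\to\phi(\omega_\infty)$ in probability, and $\tau(\hat\omega)$ is bounded in $L^2$. By \eqref{eq:tangent}, the expected ratio converges to $g_{\omega_\infty}(q^{\phi(\omega_\infty)})/\Gamma(\omega_\infty)$. This equals one if $\omega_\infty\ge\eta$. Otherwise it is at most $\tau(\omega_\infty^2)/\tau(\omega_\infty)$, by \eqref{eq:bregman} and $\Gamma(x)\ge x\tau(x)$.

Consequently,
\[
\limsup_{N\to\infty}\bigl(1+\cR_N(\beta)\bigr)\le\max\Bigl\{2,\ \sup_{0<x<\eta}\frac{\tau(x^2)}{\tau(x)}\Bigr\}.
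\]
The right side tends to $2$ as $\eta\downarrow0$, which proves (ii).
\end{proof}

\begin{remark}
The upper bounds in Theorem \ref{thm:main} use the exact $\beta$. The lower bounds apply in particular to rules that must estimate it. They also persist, for large $N$, in the model of \citet{he} with independent truncated normal estimates, with $1-o(1)$ in place of $1$ in (ii). Indeed, $P_0$ and $P_1$ share all the values $\beta_n$, $\Var(\Delta_n^2)$ and $\Var(Y)$. Truncating $\hat\alpha$ adds to the total variation distance at most twice the probability of truncation, which tends to zero.
\end{remark}

\section{Uniform Error Analysis for Sample Reuse}

We begin with a deterministic inequality. Let $\hat b_n>0$ and $\hat\alpha$ be any numbers with $\sum_n\hat b_n\sqrt{t_n}<\infty$ and $\hat D:=\sum_n\hat b_n-\hat\alpha>0$. Let $\hat a$ minimize the convex function
\[
\hat\Psi(z)=\sum_n\hat b_n\sqrt{z^2+t_n}-z\hat\alpha
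\]
over $z\ge0$, and put
\begin{equation}\label{eq:plug}
\hat k_n=\sqrt{\hat a^2+t_n},\qquad \hat q_n\propto\hat b_n/\hat k_n .
\end{equation}
This is the optimal distribution of Lemma \ref{lem:opt} for the parameters $\hat b_n^2$ and $\hat\alpha^+$.

\begin{lemma}\label{lem:stab}
Let $\hat H=\sum_n\hat b_nh_n$ and $\tilde D=\sum_n\hat b_nh_n/k_n$, where $h_n$ and $k_n$ are the true values. Then
\[
\sqrt{g(\hat q)}-G\le\sum_n\Bigl(k_n+\frac{\hat H}{\hat D}\Bigr)\frac{(\hat b_n-b_n)^2}{\hat b_n}
+4\hat H\Bigl(1+\frac{\tilde D}{\hat D}\Bigr)\Bigl(\frac{\hat D}{\tilde D}-1\Bigr)^2 .
\]
\end{lemma}
\begin{proof}
We have $\hat a\hat D\le\hat\Psi(\hat a)\le\hat\Psi(a)=a\hat D+\hat H$. Since $z\mapsto\sqrt{z^2+t_n}$ is increasing and $1$-Lipschitz,
\begin{equation}\label{eq:khat}
\hat k_n\le k_n+\hat H/\hat D .
\end{equation}
Let $x_n=\hat b_n/\hat k_n$ and $X=\sum_nx_n$, so that $g(\hat q)=(\sum_n\beta_n/x_n-\alpha^2/X)\sum_nt_nx_n$. The arithmetic-geometric mean inequality and $-\alpha^2/X\le\hat a^2X-2\hat a\alpha$ give
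\[
\sqrt{g(\hat q)}\le\frac12\sum_n\hat k_n\Bigl(\frac{b_n^2}{\hat b_n}+\hat b_n\Bigr)-\hat a\alpha .
\]
Introduce the unit vectors $v_n=(a,\sqrt{t_n})/k_n$ and $\hat v_n=(\hat a,\sqrt{t_n})/\hat k_n$. By \eqref{eq:G} and the definition of $a$, we have $G+\hat a\alpha=\sum_nb_n\hat k_n\langle v_n,\hat v_n\rangle$. Hence
\begin{equation}\label{eq:split}
\sqrt{g(\hat q)}-G\le\sum_n\frac{\hat k_n}{2\hat b_n}|b_nv_n-\hat b_n\hat v_n|^2
\le\sum_n\hat k_n\frac{(\hat b_n-b_n)^2}{\hat b_n}+2J,
\end{equation}
where $J=\sum_n\hat b_n(k_n+\hat k_n)(1-\langle v_n,\hat v_n\rangle)$.

We bound $J$ from both sides. Expanding the inner product gives
\[
(k_n+\hat k_n)(1-\langle v_n,\hat v_n\rangle)=(\hat a-a)(\hat a/\hat k_n-a/k_n),
\]
so $J=(\hat a-a)(\hat\Psi'(\hat a)-\hat\Psi'(a))$. Optimality of $\hat a$ implies $(\hat a-a)\hat\Psi'(\hat a)\le0$, while $\hat\Psi'(a)=\hat D-\tilde D$. Thus
\begin{equation}\label{eq:Jup}
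J\le|\hat a-a|\,|\hat D-\tilde D| .
\end{equation}
On the other hand, $2(1-\langle v_n,\hat v_n\rangle)\ge1-\langle v_n,\hat v_n\rangle^2=t_n(\hat a-a)^2/(k_n\hat k_n)^2$. Therefore
\[
2J\ge(\hat a-a)^2S,\qquad S=\sum_n\frac{\hat b_nt_n}{k_n^2\hat k_n}.
\]
The Cauchy--Schwarz inequality, $t_n=h_n(k_n+a)\ge h_nk_n$ and \eqref{eq:khat} give
\[
\tilde D^2\le S\sum_n\frac{\hat b_nh_n^2\hat k_n}{t_n}\le S\sum_n\frac{\hat b_nh_n\hat k_n}{k_n}\le S\hat H\Bigl(1+\frac{\tilde D}{\hat D}\Bigr).
\]
Squaring \eqref{eq:Jup}, we obtain
\[
J\le\frac{2(\hat D-\tilde D)^2}{S}\le2\hat H\Bigl(1+\frac{\tilde D}{\hat D}\Bigr)\Bigl(\frac{\hat D}{\tilde D}-1\Bigr)^2 .
\]
Inserting this bound and \eqref{eq:khat} into \eqref{eq:split} completes the proof.
\end{proof}

When $\hat b=b$, we have $\tilde D=D$, and the lemma bounds $\cR(\hat q)$ in terms of the relative error of the margin alone. A separate estimate of $\alpha$ gives this error the variance $\Var(Y)/(ND^2)$, which is unbounded on $\cG(\beta)$. Reuse instead expresses the estimated margin as a sum of nonnegative terms, each with a small relative error.

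We now define the \emph{reuse rule}. Let $m\le\infty$. At each level $n\le m$, take $N_n$ independent samples of $\Delta_n$. Samples at different levels may be dependent in any way, for instance through common Brownian paths. Let $\hat\mu_n$ and $\hat s_n^2$ be the sample mean and variance, with divisor $N_n$, and use \eqref{eq:plug} with
\[
\hat b_n^2=\hat\mu_n^2+\hat s_n^2\quad(n\le m),\qquad \hat b_n=2^{-p(n-m)}\hat b_m\quad(n>m),\qquad \hat\alpha=\sum_{n\le m}\hat\mu_n .
\]
The estimates at levels $n\le m$ are those of the methods $A_{2,\beta}$, $A_3$ and $A_4$ of \citet{he}. The tail differs from \eqref{eq:HZrule}, because we extrapolate $b_n$ rather than $q_n$.

Put $d_n=b_n-\mu_n$ for $n\le m$ and $d_n=b_n$ for $n>m$, and define $\hat d_n$ in the same way from the estimates. Then
\[
\sum_n\hat d_n=\hat D,\qquad \sum_nd_n=(1+\zeta)D,\qquad \zeta:=\frac{E(Y-Y_m)}{D},
\]
with $\zeta=0$ if $m=\infty$. The weights
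\[
w_n=\frac{b_nh_n}{H}+\frac{b_nh_n}{k_nD}+\frac{d_n}{D}
\]
sum to $3+\zeta$. Since $H\ge D$, $h_n\le\sqrt{t_n}$ and $d_n\le2b_n$, they satisfy
\begin{equation}\label{eq:w}
w_n\le4b_n\sqrt{t_n}/D,\qquad |\zeta|\le\sum_{n>m}w_n .
\end{equation}
We measure the error at level $n$ by
\[
\delta_n=\frac{|(\hat\mu_n,\hat s_n)-(\mu_n,s_n)|}{\min\{s_n,\hat s_n\}}\quad(n\le m),\qquad
\delta_n=\max\Bigl\{\frac{\hat b_n}{b_n},\frac{b_n}{\hat b_n}\Bigr\}-1\quad(n>m).
\]
If $n\le m$ and $s_n=0$, the estimates are exact and we set $\delta_n=0$.

\begin{lemma}\label{lem:det}
Suppose that $|\zeta|\le1/2$. Let $K_n=(1+\delta_n)^2$ and $\Xi=\zeta^2+\sum_nw_n(K_n-1)^2$. If $\Xi<\infty$, the reuse rule is well defined and
\[
\cR(\hat q)\le C(\Xi+\Xi^5).
\]
\end{lemma}
\begin{proof}
We first show that, for every $n$,
\begin{equation}\label{eq:level}
K_n^{-1/2}\le\frac{\hat b_n}{b_n}\le K_n^{1/2},\quad
\frac{d_n}{K_n}\le\hat d_n\le K_nd_n,\quad
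\frac{(\hat b_n-b_n)^2}{\hat b_n}\le\frac{\min\{b_n,2d_n\}}4(K_n-1)^2 .
\end{equation}
Let $n\le m$ and $s_n>0$. Let $\ell(y)$ and $\hat\ell(y)$ be the Euclidean distances from $(y,0)$ to $(\mu_n,s_n)$ and to $(\hat\mu_n,\hat s_n)$. Both are at least $\min\{s_n,\hat s_n\}$, so the triangle inequality gives $K_n^{-1/2}\le\hat\ell(y)/\ell(y)\le K_n^{1/2}$ for all real $y$. The first two claims follow from
\[
b_n=\ell(0),\qquad d_n=\min_{y>0}\frac{\ell(y)^2}{2y},
\]
and the same formulas for the estimates. Furthermore $(\hat b_n-b_n)^2\le\delta_n^2s_n^2$, and $s_n^2=b_n^2-\mu_n^2\le b_n\min\{b_n,2d_n\}$. The third claim follows because $4\delta_n^2(1+\delta_n)\le(K_n-1)^2$. For $n>m$, use $d_n=b_n$, $\hat d_n=\hat b_n$ and $|\hat b_n-b_n|\le\delta_nb_n$ instead.

By \eqref{eq:level}, each of $\hat H/H$, $\tilde D/D$ and $\hat D/((1+\zeta)D)$ is an average of numbers in $[1/K_n,K_n]$, with probability weights $\pi_n\le2w_n$. By Jensen's inequality, such an average and its reciprocal are at most $\sum_n\pi_nK_n\le1+\sqrt{2\Xi}$. As $|\zeta|\le\min\{1/2,\sqrt\Xi\}$, it follows that
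\[
\frac{\hat H}{H},\ \frac{\tilde D}{D},\ \frac{\hat D}{D}\in[M^{-1},M],\qquad M=1+5\sqrt\Xi .
\]
In particular $\hat D>0$. Also $\sum_n\hat b_n\sqrt{t_n}<\infty$, because $h_n\ge\sqrt{t_n}/(1+2a)$. Thus Lemma \ref{lem:stab} applies.

Since $G=aD+H$, we have $k_n+\hat H/\hat D\le h_n+M^2G/D$. By \eqref{eq:level}, the first term in Lemma \ref{lem:stab} is at most
\[
\frac14\sum_n\Bigl(b_nh_n+\frac{2M^2Gd_n}{D}\Bigr)(K_n-1)^2\le M^2G\,\Xi .
\]
For $x\in[M^{-2},M^2]$ we have $(1+1/x)(x-1)^2\le2(M^2-1)^2\le200M^2\Xi$. The second term is therefore at most $800M^3G\,\Xi$. Hence $\sqrt{g(\hat q)}/G\le1+801M^3\Xi$, and squaring completes the proof.
\end{proof}

For $n>m$, let $\nu_n=|\log(2^{p(n-m)}b_n/b_m)|$ be the error of the geometric extrapolation. Define the estimation and truncation terms
\[
\mathcal E=\sum_{n=0}^\infty\frac{w_n}{N_{\min\{n,m\}}},\qquad \mathcal T=\zeta^2+\sum_{n>m}w_n\nu_n^2 .
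\]

\begin{theorem}\label{thm:reuse}
Suppose that Assumption \ref{as:basic} holds, that $|\zeta|\le1/2$, and that $\nu_n\le1$ for $n>m$. For any dependence between levels, the reuse rule has the following properties.
\begin{enumerate}
\item[(i)] If $\|\delta_n\|_{20}\le L/\sqrt{N_n}$ for all $n\le m$, then
\[
E\,\cR(\hat q)\le C_L(\mathcal E+\mathcal T),
\]
where $C_L$ depends only on $L$. The hypothesis holds with an absolute constant $L$ if every $\Delta_n$ is Gaussian and every $N_n\ge42$.
\item[(ii)] If $\kappa\ge1$, and $E(\Delta_n-\mu_n)^4\le\kappa s_n^4$ and $N_n\ge2$ for all $n\le m$, then
\[
E\min\{\cR(\hat q),1\}\le C(\kappa\mathcal E+\mathcal T)+\sum_{n\le m}e^{-N_n/(192\kappa)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $n>m$, \eqref{eq:level} gives $1+\delta_n\le e^{\nu_n}(1+\delta_m)$, and hence
\begin{equation}\label{eq:taildelta}
\delta_n\le3\delta_m+2\nu_n .
\end{equation}
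Sampled levels with $s_n=0$ contribute no error. For the other levels $n\le m$, write
\[
\delta_n=e_n\max\{1,s_n/\hat s_n\},\qquad e_n=|(\hat\mu_n,\hat s_n)-(\mu_n,s_n)|/s_n .
\]

(i) Since $\sum_nw_n\le7/2$, Lemma \ref{lem:det} and Jensen's inequality give
\[
\cR(\hat q)\le C\Bigl(\zeta^2+\sum_nw_n(\delta_n^2+\delta_n^{20})\Bigr).
\]
Taking expectations and using \eqref{eq:taildelta} proves the bound. Only the marginal laws of the $\delta_n$ enter here.

In the Gaussian case, $\sqrt{N_n}(\hat\mu_n-\mu_n)/s_n$ is standard normal, and $N_n\hat s_n^2/s_n^2$ is chi-squared with $N_n-1$ degrees of freedom. Thus $\|e_n\|_{40}\le C/\sqrt{N_n}$, and
\[
E(s_n/\hat s_n)^{40}=\prod_{i=1}^{20}\frac{N_n}{N_n-1-2i}\le C\qquad(N_n\ge42).
\]
H\"older's inequality gives the hypothesis.

(ii) Lemma \ref{lem:det} implies $\min\{\cR(\hat q),1\}\le C\Xi$. Let $\mathcal A$ be the event that $\hat s_n\ge s_n/2$ for all $n\le m$. On $\mathcal A$ we have $\delta_n\le2e_n$ for $n\le m$.

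Let $\xi_i$ be the standardized samples at level $n$, so that $\hat s_n^2/s_n^2-1=(\overline{\xi^2}-1)-\bar\xi^{\,2}$. We have
\[
E\bar\xi^{\,2}=1/N_n,\qquad E\bar\xi^{\,4}\le3\kappa/N_n^2,\qquad E(\overline{\xi^2}-1)^2\le\kappa/N_n .
\]
For $x\ge0$, both $(x-1)^2$ and $(x-1)^4$ are at most $(x^2-1)^2$. Therefore $E(e_n^2+e_n^4)\le C\kappa/N_n$. Together with \eqref{eq:taildelta}, this gives $E(\Xi\mathbf 1_{\mathcal A})\le C(\kappa\mathcal E+\mathcal T)$.

To bound $P(\mathcal A^c)$ we use the standard lower tail argument for nonnegative variables \citep{maurer}. Let $l=\lfloor N_n/2\rfloor\ge N_n/3$ and $Z_i=(\xi_{2i-1}-\xi_{2i})^2/2$ for $1\le i\le l$. Then $N_n\hat s_n^2/s_n^2\ge\sum_iZ_i$, $EZ_i=1$ and $EZ_i^2\le2\kappa$. Hence $Ee^{-\lambda Z_i}\le e^{-\lambda+\kappa\lambda^2}$ for $\lambda>0$. With $\lambda=1/(8\kappa)$,
\[
P(\hat s_n<s_n/2)\le P\Bigl(\sum_iZ_i<3l/4\Bigr)\le e^{-l/(64\kappa)}\le e^{-N_n/(192\kappa)} .
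\]
A union bound completes the proof.
\end{proof}

\begin{corollary}\label{cor:uniform}
Suppose that Assumption \ref{as:tail} holds and that $N_n=N\ge42$ for all $n\le m$. There is a constant $C'$, depending only on $\beta$ and $p$, such that for every problem in $\cG(\beta)$ and every $m$ with $C'\log(NB/D)\le m\le\infty$, the reuse rule satisfies
\[
E\,\cR(\hat q)\le C/N
\]
with an absolute constant $C$.
\end{corollary}
\begin{proof}
By Assumption \ref{as:tail} and \eqref{eq:w}, a sufficiently large $C'$ ensures that $\nu_n\le1$ for $n>m$ and that $|\zeta|\le\sum_{n>m}w_n\le1/N$. Then $\mathcal E+\mathcal T\le6/N$, and Theorem \ref{thm:reuse}(i) applies.
\end{proof}

\begin{remark}
Fix a problem with $t_n=2^n$ and $\beta_n=C_\beta4^{-pn}(1+O(2^{-\rho n}))$. Under the hypothesis of Theorem \ref{thm:reuse}(i), the expected loss for large $m$ is at most a problem-dependent constant times
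\[
\sum_{n\le m}\frac{2^{-(p-1/2)n}}{N_n}+2^{-m(p-1/2+2\rho)}+|E(Y-Y_m)|^2 .
\]
For a given cost $\sum_n2^nN_n$, the first sum is minimized by $N_n\propto2^{-(2p+1)n/4}$. This is the decay rate that \citet{he} derived for independent estimates and adopted in their method $A_3$. The last term cannot be removed, as Theorem \ref{thm:bias} shows.
\end{remark}

\section{Examples and Further Lower Bounds}

\subsection*{Black--Scholes model}

The pair in Lemma \ref{lem:pair} was built to defeat every separate rule. For the plug-in rule, an unbounded gap already appears in a standard model. Fix $r>0$ and let
\[
dS(t)=rS(t)\,dt+\sigma S(t)\,dW(t),\qquad S(0)=1,\qquad Y=S(1).
\]
Let $Y_n$ be the Milstein approximation with step $h=2^{-n}$, and let $t_n=2^n$. Let $\hat q^{\,\mathrm{sep}}$ be the rule \eqref{eq:plug} with the exact $b_n$ and with $\hat\alpha$ the mean of $N$ copies of $Y$. Let $\hat q^{\,\mathrm{reuse}}$ be the reuse rule with $p=1$, $N_n=N$ and $m=\lceil3\log_2N\rceil$.

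\begin{theorem}\label{thm:BS}
There are positive constants $c,C,\sigma_0$, depending only on $r$, such that for $0<\sigma\le\sigma_0$,
\begin{align*}
\liminf_{N\to\infty}N\,E\min\{\cR(\hat q^{\,\mathrm{sep}}),1\}&\ge\frac{c}{\sigma^2\log(1/\sigma)},\\
\limsup_{N\to\infty}N\,E\min\{\cR(\hat q^{\,\mathrm{reuse}}),1\}&\le C .
\end{align*}
\end{theorem}
\begin{proof}
Let $\sigma\le1$, $\alpha_n=(1+rh)^{1/h}$ and $\alpha_{-1}=0$. We have $Y_n=\alpha_n\prod_iA_i$ and $Y=e^r\prod_iA_i'$, where
\[
A_i=1+\frac{\sigma\Delta W_i+\frac12\sigma^2((\Delta W_i)^2-h)}{1+rh},\qquad A_i'=e^{\sigma\Delta W_i-\sigma^2h/2}
\]
have mean one. Thus $\mu_n=\alpha_n-\alpha_{n-1}>0$ and $2^n\mu_n\to r^2e^r/2$.

Taylor's formula gives $\|A_i-1\|_4\le C\sigma h^{1/2}$ and $\|A_i-A_i'\|_4\le C\sigma h^{3/2}$. Let $\Pi_i$ and $\Pi_i'$ be the partial products. Their difference is a martingale with increments
\[
(\Pi_i-\Pi_i')(A_{i+1}-1)+\Pi_i'(A_{i+1}-A_{i+1}').
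\]
Burkholder's inequality, in the form $\|\sum_i\xi_i\|_4^2\le C\sum_i\|\xi_i\|_4^2$ for martingale differences, yields
\[
\|\Pi_i-\Pi_i'\|_4^2\le C\sum_{l<i}\bigl(h\|\Pi_l-\Pi_l'\|_4^2+\sigma^2h^3\bigr).
\]
By the discrete Gronwall lemma, $\|\Pi_i-\Pi_i'\|_4\le C\sigma h$ for $i\le2^n$. Since $|\alpha_n-e^r|\le Ch$ and $\|\prod_iA_i'-1\|_4\le C\sigma$, we obtain $\|(Y_n-\alpha_n)-(Y-e^r)\|_4\le C\sigma h$. Hence
\[
\|\Delta_n-\mu_n\|_4\le C\sigma2^{-n}.
\]
Conversely, $\Cov(Y_n,W(1))=\sigma\alpha_n/(1+rh)$, so $s_n\ge\Cov(\Delta_n,W(1))\ge\sigma\mu_n/(1+r)$.

It follows that $b_n\asymp2^{-n}$ and that the kurtoses are bounded, uniformly in $n$ and $\sigma$. Moreover $D\le\sum_ns_n^2/(2\mu_n)\le C\sigma^2$ and $\Var(Y)\ge\sigma^2$. By \eqref{eq:omega}, $D\asymp\omega\asymp\Var(Y)\asymp\sigma^2$.

For the separate rule, \eqref{eq:tangent} and $\Gamma'=\tau$ give
\[
g_\omega(q^{\omega'})-\Gamma(\omega)=\bigl(\tfrac12|\tau'(\omega)|+o(1)\bigr)(\omega'-\omega)^2\qquad(\omega'\to\omega).
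\]
Take $\omega'=B^2-\hat\alpha^2$. By the central limit theorem, $N\cR(\hat q^{\,\mathrm{sep}})$ converges in distribution to $\Lambda\chi_1^2$, where
\[
\Lambda=\frac{2\alpha^2\Var(Y)\,|\tau'(\omega)|}{\Gamma(\omega)}\asymp\frac1{\sigma^2\log(1/\sigma)}
\]
for small $\sigma$, by Lemma \ref{lem:asym}(ii). Fatou's lemma gives the first claim.

For the reuse rule, $2^n\mu_n\le2^nb_n\le2^n\mu_n+C\sigma$. Hence $\nu_n\le1$ for all $n>m$ when $\sigma$ is small and $N$ is large. By \eqref{eq:w}, $|\zeta|\le\sum_{n>m}w_n\le C\sigma^{-2}N^{-3/2}$. Theorem \ref{thm:reuse}(ii) now gives the second claim.
\end{proof}

\subsection*{Independent sample means}

The bound \eqref{eq:HZ} is uniform in $m$. This property is lost, even for a fixed problem, when the truncated normal variables are replaced by actual independent sample means.

\begin{theorem}\label{thm:grow}
Let $t_n=2^n$. Let $\hat\beta_n$ be sample means of $\Delta_n^2$ with any sample sizes, and let $\hat\alpha$ be the mean of $N$ copies of $Y$, independent of the $\hat\beta_n$. Then the rule \eqref{eq:HZrule} satisfies
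\[
E\,g(\hat q)\ge2^{m-2}\,\omega\,P(\hat\alpha\ge6B).
\]
If $Y$ is not essentially bounded above, this probability is positive, and it does not depend on $m$.
\end{theorem}
\begin{proof}
By the Jensen and Markov inequalities, $\sum_{n\le m}\hat\beta_n^{1/2}\le2B$ with probability at least $1/2$. Suppose that this holds, that $\hat\alpha\ge6B$, and that the rule is defined. For $n<m$, the constraint $\hat c>-\hat\alpha^2/t_m$ gives $\hat\alpha^2+\hat ct_n\ge\hat\alpha^2/2$. Thus $\sum_{n<m}\hat q_n\le\sqrt2/3<1/2$, and $T(\hat q)\ge2^{m-1}$. Since $V(\hat q)\ge\omega$, independence completes the proof.
\end{proof}

\subsection*{Truncation error under reuse}

The reused estimate has mean $E(Y_m)$ rather than $\alpha$. This bias limits the truncation rate.

\begin{theorem}\label{thm:bias}
Let $t_n=2^n$, $\alpha>0$ and $\hat\alpha=\sum_{n\le m}\hat\mu_n$, and let $\hat\beta_n$ be the sample means of $\Delta_n^2$. Let $\hat q$ be either the rule \eqref{eq:HZrule} or the reuse rule of Section 4. There is $c>0$, depending only on the problem, such that for all large $m$,
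\[
\liminf_{\min_nN_n\to\infty}E\bigl(g(\hat q)-g(q^*)\bigr)\ge c\,|E(Y-Y_m)|^2 .
\]
\end{theorem}
\begin{proof}
Let $\varphi(u_0,u_1,q_0,q_1)=2u_0/q_0^2-u_1/q_1^2$. By Lemma \ref{lem:opt}, $\varphi(\beta_0,\beta_1,q_0^*,q_1^*)=\alpha^2$. When they are defined and $\hat\alpha>0$, both rules satisfy $\varphi(\hat\beta_0,\hat\beta_1,\hat q_0,\hat q_1)=\hat\alpha^2$. Since $\varphi$ is Lipschitz near the true point,
\[
\sum_{n=0}^1\bigl(|\hat\beta_n-\beta_n|+|\hat q_n-q_n^*|\bigr)\ge c\min\{1,|\hat\alpha^2-\alpha^2|\}.
\]
As the sample sizes grow, $\hat\beta_n\to\beta_n$ and $\hat\alpha\to E(Y_m)$ in probability. For large $m$, we have $E(Y_m)>0$ and $1\ge|(EY_m)^2-\alpha^2|\ge\alpha|E(Y-Y_m)|$. The claim now follows from \eqref{eq:growth}.
\end{proof}

For the drift $2t$ of Remark \ref{rem:smooth}, $\beta_n=4^{-n}$ and $E(Y-Y_m)=2^{-m}$. For this problem the methods $A_{2,\beta}$, $A_3$ and $A_4$ have a limiting loss of at least $c\,2^{-2m}$, whereas the truncation term in \eqref{eq:HZ}, which assumes an unbiased $\hat\alpha$, is $O(2^{-5m/2})$.

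\section{Conclusion and Discussions}

The rate $N^{-1}$ in \eqref{eq:HZ} holds for each fixed problem. On the Gaussian class with prescribed second moments, a separate rule can attain it uniformly in the relative loss if and only if $p>2$, even when all second moments are known. At the Milstein order $p=1$, the best worst-case ratio tends to exactly $2$. Reusing the increment samples removes this obstruction, because it estimates the margin with a small relative error.

The obstruction requires a margin that is small compared with $\sum_n\sqrt{\beta_n}$. We do not claim that it explains the differences observed by \citet{he} for their particular options. Our comparisons are also in terms of sample sizes, not total pilot cost, and we have not optimized the absolute constants.

Two questions remain. The truncation level in Corollary \ref{cor:uniform} depends on the unknown margin, and a data-driven finite choice with the same guarantee would be useful. It would also be interesting to find the best constant in that corollary as $N\to\infty$.

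\section*{Appendix A: Proof of Lemma \ref{lem:asym}}

\begin{proof}
The number $a$ depends continuously on $\omega\in(0,B^2]$. Hence $\tau$ is continuous, by dominated convergence. Being a continuous supergradient, it equals $\Gamma'$.

For $\omega<B^2$, use the parameter $y=a^{-2}\in(0,\infty)$, and let
\[
u_n=\frac{b_n}{\sqrt{1+yt_n}},\qquad \gamma_n=\frac{t_n}{1+yt_n}.
\]
Then $\alpha=\sum_nu_n$, $q_n:=q_n^\omega=u_n/\alpha$, $\tau=\sum_nu_nt_n/\alpha$ and, by \eqref{eq:G}, $\Gamma=y(\sum_nu_nt_n)^2$. We have $du_n/dy=-u_n\gamma_n/2$ and $\gamma_n\le1/y$. The differentiated series therefore converge locally uniformly, and
\[
\frac{d\omega}{dy}=\alpha\sum_nu_n\gamma_n>0,\qquad
-\frac{d\tau}{dy}=\frac12\Cov_q(t,\gamma)=\frac12\sum_{i<j}\frac{q_iq_j(t_j-t_i)^2}{(1+yt_i)(1+yt_j)} .
\]
In particular, $\tau$ is continuously differentiable in $\omega$.

Let $y\le1$, so that $\alpha\asymp1$ and $q_0\asymp1$. The covariance is at most $\sum_nq_nt_n\gamma_n$, and the terms with $i=0$ show that it is at least a constant times this sum. Split each series at $2^n=1/y$. Because $p>1/2$, each tail is comparable to the last term before the split. We obtain
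\[
\tau\asymp\frac{d\omega}{dy}\asymp\sum_{2^n\le1/y}2^{(1-p)n},\qquad
-\frac{d\tau}{dy}\asymp\sum_{2^n\le1/y}2^{(2-p)n}.
\]
As $y\downarrow0$, we have $\omega\to0$ and $\Gamma=y\alpha^2\tau^2\to0$. Hence $\Gamma(\omega)=\int_0^\omega\tau$.

If $p<1$, then $\tau\asymp y^{p-1}$ and $\omega\asymp y^p$. Thus $\Gamma\asymp y^{2p-1}\asymp\omega^{2-1/p}$, which is (i).

If $p=1$, then $\tau\asymp\log(e/y)$, $\omega\asymp y\log(e/y)$ and $-d\tau/dy\asymp1/y$. This gives the order relations in (ii). Under Assumption \ref{as:tail}, $b_nt_n\to\sqrt{C_\beta}$, while
\[
\sum_n\bigl|(1+yt_n)^{-1/2}-\mathbf 1\{yt_n\le1\}\bigr|\le C .
\]
Therefore $\sum_nu_nt_n\sim\sqrt{C_\beta}\log_2(1/y)$. Since $\alpha\to B$ and $\log(1/y)\sim\log(1/\omega)$, the equivalences in (ii) hold with $c_\beta=\sqrt{C_\beta}/(B\log2)$.

If $p>1$, dominated convergence gives the value of $\tau(0+)$. For $y\le1$ we have $\omega\asymp y$, and so $-\tau'(\omega)\asymp f_p(\omega)$. For $y\ge1$ we have $\omega\asymp1$, $\alpha^2\asymp1/y$, $\gamma_n\asymp1/y$ and $q_n\asymp2^{-(p+1/2)n}$. Both $d\omega/dy$ and $-d\tau/dy$ are then of order $y^{-2}$, so $-\tau'(\omega)\asymp1\asymp f_p(\omega)$. This proves (iii).
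\end{proof}

\end{document}
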